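# When Can Users Be Classified with Few Queries? A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a system that must learn the binary preferences of $n$ users on $n$ queries, and group the users accordingly, while asking each user as little as possible. Known algorithms rely on a popular taste or on low rank. We determine which structural assumptions suffice. A *domain* is a class of preference matrices closed under deleting and reordering users and queries. We prove that every domain is of one of two kinds. If it contains arbitrarily large identity matrices or their complements, then classifying seven eighths of the users takes $\Omega(n)$ queries per user. Otherwise, a randomized polynomial-time algorithm recovers the entire preference vectors of all but an $\varepsilon$ fraction of the users with $\mathrm{polylog}(n)/\varepsilon^2$ queries per user, even if no two users are alike. The exponent of the logarithm depends on the domain. For domains of the second kind we also give an algorithm that accepts arbitrary inputs. Compared with any matrix of the domain, it makes at most $1+\varepsilon$ times as many errors for all but an $\varepsilon$ fraction of the users. For fixed $\varepsilon$ it asks polylogarithmically many queries per user, but it takes exponential time.

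**Keywords** recommendation systems · collaborative filtering · user classification · query complexity · forbidden submatrices

## 1 Introduction

A social network that introduces its members to like-minded people has to ask them about their preferences. There are many possible questions, and each member will answer only a few. The system must therefore infer most of a user's answers from those of other users. This is impossible when preferences are arbitrary, so every algorithm needs some structure in the population.

Nisgav and Patt-Shamir [11] studied this problem in the following model. There are $n$ users and $m$ queries, and an unknown binary matrix holds the answer of each user to each query. An algorithm reveals entries adaptively, and its cost is the largest number of queries put to one user. Their structural assumption is popularity: the guarantee applies to users whose vector is shared by $\alpha n$ users. They also show that $\Omega(1/\alpha)$ queries are necessary. In their hard instance every type likes its own private set of queries, so the matrix is an identity matrix with repeated rows and columns.

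Popularity is only one kind of structure. Suppose that each user has a few hidden numerical traits, and that each query compares one trait with a hidden threshold. Then all users may be different, and the matrix may have full rank. We ask which assumptions, of any kind, allow users to be classified with few queries.

We model an assumption as a *domain*: a class of matrices that is closed under removing and renaming users and queries. Our answer is that the identity matrix and its complement are the only obstacles. For $m=n$ we prove the following.

- If a domain excludes some identity matrix and some complemented identity matrix, then polylogarithmically many queries per user suffice to learn *every* answer of 99% of the users, in polynomial time. In all other domains, even classifying most users takes linearly many queries (Theorem 1). In particular, no domain has complexity $\sqrt n$ or $n/\log n$.
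- In the tractable case, the input need not belong to the domain. Given unlimited computation, polylogarithmically many queries suffice to compete with every matrix of the domain, for most users and within a factor $1+\varepsilon$ (Theorem 2). This covers adversarial noise, and structured communities hidden among a majority of arbitrary users.

**Related Work.** Awerbuch et al. [4] reconstruct a vector shared by $\alpha n$ users with $O(\lceil m/n\rceil\log n/\alpha)$ queries per user, and [11] shows that separating popular types can be cheaper. Alon et al. [1] and Gilbert et al. [7] treat large communities of small diameter, with error governed by that diameter. Within their scope, these algorithms have better query bounds than ours. However, they give no exact guarantee even for a triangular matrix with shuffled rows and columns, where any $\alpha n$ users have diameter at least $\alpha n-1$.

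Matrix completion assumes low rank instead; see Krishnamurthy and Singh [10] for adaptive sampling. Kelner et al. [9] complete most rows and columns of any low-rank matrix. Like them, we give up on a few users and set aside rows and columns with many errors. Our matrices may have full rank.

The parameter behind the dichotomy is, up to a constant factor, the *star number* of Hanneke and Yang [8]. They showed that it governs active learning of one unknown member of a *known* concept class, and Lemma 1 below is a form of their bound on disagreement regions. Here the class, namely the set of rows, is itself unknown, and no row can be read in full.

Balogh, Keevash and Sudakov [5] studied extremal questions for the same forbidden submatrices. Atminas [3] proved a structure theorem for matrices that avoid them. We use a weaker decomposition, for which we give a short proof with explicit bounds. Our first algorithm combines the controversial queries of [11] with the two-sided quicksort known from matching nuts and bolts [2]. The second uses Occam's razor [6], and ends with a comparison of candidate vectors in the manner of [1].

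**Organization.** Section 2 defines the model and states the results. Section 3 gives the two algorithms. Section 4 proves the lower bounds.

## 2 Formal Statement of the Model and Results

The input is an unknown matrix $X\in\{0,1\}^{n\times m}$, whose row $x_u$ is the *preference vector* of user $u$. Asking user $u$ query $j$ reveals $x_{uj}$. Algorithms are adaptive and randomized, and their *query complexity* is the maximal number of queries put to a user. We write $\mathrm{dist}$ for Hamming distance, and set
$$N=n+m\ge 3,\qquad \ell=\lceil\log_2N\rceil,\qquad Z=\lceil m/n\rceil .$$

An algorithm *$\varepsilon$-reconstructs* $X$ if it outputs a vector for each user, and this vector equals $x_u$ for all but $\varepsilon n$ users $u$. It *$\varepsilon$-classifies* $X$ if it outputs a label for each user so that, after deleting at most $\varepsilon n$ users, two users have the same label exactly when they have the same preference vector. Reconstruction implies classification, since the output vectors can serve as labels.

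**Definition 1** A matrix *contains* another if the latter is obtained from it by deleting and permuting rows and columns. Let $I_k$ be the $k\times k$ identity matrix and $\bar I_k$ its entrywise complement. Let $a(X)$ and $b(X)$ be the largest $k\ge0$ such that $X$ contains $I_k$ and $\bar I_k$, respectively. The *identity number* of $X$ is $s(X)=\max\{a(X),b(X)\}$.

A *domain* is a class of binary matrices closed under containment. It is *bounded* if the identity numbers of its members are bounded.

For example, a matrix with $k$ distinct rows has identity number at most $k$. In the threshold model with $d$ traits, the columns fall into $2d$ groups, by trait and direction of comparison. Within a group the supports of the columns are nested, so the identity number is at most $2d$.

Our main result is the following.

**Theorem 1** *Let $\mathscr D$ be a domain and let $0<\varepsilon\le 1/8$.*

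1. *If the identity numbers in $\mathscr D$ are at most $s$, then a polynomial-time algorithm with query complexity $(\log n)^{O(s)}/\varepsilon^2$ $\varepsilon$-reconstructs every $n\times n$ matrix of $\mathscr D$ with probability at least $1-1/n$.*
2. *If $\mathscr D$ is unbounded and $n$ is sufficiently large, then any algorithm that $\varepsilon$-classifies every $n\times n$ matrix of $\mathscr D$ with probability at least $2/3$ has query complexity greater than $n/20$.*

The next theorem makes no assumption about the input.

**Theorem 2** *For every $s\ge1$ and $0<\varepsilon\le1$ there is an algorithm, running in exponential time, with query complexity $Z\,\ell^{O(s)}\varepsilon^{-O(1)}$ and the following guarantee. For every $X$, with probability at least $1-1/N$, its output vectors $\hat x_u$ are such that for every binary $n\times m$ matrix $L$ with $s(L)\le s$, all but $\varepsilon n$ users satisfy*
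$$\mathrm{dist}(x_u,\hat x_u)\le(1+\varepsilon)\,\mathrm{dist}(x_u,L_u).$$

For instance, suppose that the rows of an unknown set $G$ of users have identity number at most $s$. Extend them to a matrix $L$ by repeating one of them. Theorem 2 says that all but $\varepsilon n$ members of $G$ are reconstructed exactly, whatever the other users prefer.

Some exceptional users are unavoidable, because a single 1 in a zero matrix takes $\Omega(m)$ queries per user to find. The factor $Z$ is needed even when all users are identical. For reconstruction, the dependence on $s$ must be at least exponential (Proposition 1). We do not determine the best exponent of the logarithm, or whether Theorem 2 can be achieved in polynomial time.

The results also describe approximate learning. Let $E_{\mathscr D}(n,T)$ be the least $D$ for which some algorithm of query complexity $T\ge1$ achieves the following on every $n\times n$ matrix of $\mathscr D$: with probability at least $2/3$, all but $n/8$ users have at most $D$ errors.

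**Corollary 1** *Let $\mathscr D$ be a domain that is also closed under duplicating rows and columns. With constants depending on $\mathscr D$, one of the following holds.*

1. *$\mathscr D$ is bounded, and $E_{\mathscr D}(n,T)=0$ for some $T=(\log n)^{O(1)}$.*
2. *$\mathscr D$ is unbounded but omits some matrix, and $\lfloor n/(4T)\rfloor\le E_{\mathscr D}(n,T)\le O(n\log n/T^{c})$ for some $c>0$.*
3. *$\mathscr D$ contains all matrices, and $E_{\mathscr D}(n,T)\ge n/4$ for $T\le n/2$.*

## 3 Algorithms

We first present Algorithm `Pivot`, which proves part 1 of Theorem 1. We then present Algorithm `Compete`, which proves Theorem 2.

We may assume $s\le\ell$, since otherwise $m\le\ell^s$ and we can ask every query. Query bounds are proved with high probability; stopping an algorithm when it would exceed its budget makes them hold always. We use Hoeffding's inequality and two Chernoff bounds. If $S$ is a sum of independent indicators with $\mathbb E S\le\mu$, then
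$$\Pr[S>2\mu+30\ell]\le N^{-10},\qquad \Pr[S<\mathbb E S/2]\le e^{-\mathbb E S/8}.\tag{1}$$

Both algorithms rest on the following two observations.

**Lemma 1** *Suppose $a(M)\le s$. Then there is a set of at most $s$ columns in which every nonzero row of $M$ has a 1. In particular, if every column has at most $g$ ones, then at most $sg$ rows are nonzero. The same holds with rows and columns exchanged. If $b(M)\le s$, these statements hold with 0 and 1 exchanged.*

*Proof* Take an inclusion-minimal set of columns in which every nonzero row has a 1. By minimality, each chosen column has a row whose only 1 among the chosen columns lies in that column. These rows and columns form an identity matrix, so at most $s$ columns were chosen. The other statements follow by transposing and complementing. □

For a submatrix with row set $R$ and column set $C$, let $\phi(R,C)$ be the sum of its values $a$ and $b$. In a matrix of identity number at most $s$, every nonempty submatrix has $1\le\phi\le2s$.

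**Lemma 2** *Let $v\in R$ and $j\in C$, and let the entry $(v,j)$ be $c$. Suppose that column $j$ equals $1-c$ on $R'\subseteq R$, and that row $v$ equals $1-c$ on $C'\subseteq C$. Then $\phi(R',C')<\phi(R,C)$.*

*Proof* Neither $a$ nor $b$ increases in a submatrix. If $c=1$, then adding row $v$ and column $j$ turns any $I_k$ in $R'\times C'$ into $I_{k+1}$. If $c=0$, it turns any $\bar I_k$ into $\bar I_{k+1}$. □

### 3.1 Algorithm `Pivot`

Suppose for a moment that we could read the row of a median user $v$ in lexicographic order. It splits the queries into $C_0$ and $C_1$, according to the answers of $v$. It also splits the users who differ from $v$ into a set $A$ before $v$ and a set $B$ after $v$.

The blocks $A\times C_1$ and $B\times C_0$ share no user and no query, as in quicksort. The other two blocks need not be constant, but by Lemma 2 they break into pieces with smaller $\phi$. Such a decrease can happen fewer than $2s$ times along a branch of the recursion.

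We cannot afford to read a row. Instead we find a large group of similar users near the median, and let them share the work. Lemma 1 shows that, outside a few controversial queries, their consensus is exactly the row of most of them.

The parameters in this subsection are
$$h=5\ell,\qquad q=20sh\ell,\qquad W=h^{2s},\qquad \gamma=\frac{\varepsilon}{4sW},\qquad \Lambda=\frac{16ZWq^{2s}}{\varepsilon}.$$
The first call is on all users and all queries. Calls with $R$ or $C$ empty are skipped.

**Algorithm 1** `Pivot`$(R,C)$

1. If $|C|>\Lambda|R|$, *abandon* the call: output zeros on $R\times C$ and return.
2. Draw $j_1,\dots,j_q$ independently and uniformly from $C$, and put them to all users of $R$. Group the users into *cells* by their answer strings, and order the cells lexicographically.
3. Among the cells with at most $3|R|/4$ users before them and at most $3|R|/4$ users after them, let $P$ be a largest. Let $A$ and $B$ be the sets of users before and after $P$.
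4. Reveal each entry of $P\times C$ independently with probability $p=\min\{1,10\ell/(\gamma|P|)\}$. Let $C_?$ be the set of queries that received both answers, $C_1$ the set that received only the answer 1, and $C_0$ the rest.
5. Output $c$ on $P\times C_c$, for $c=0,1$.
6. *Main calls:* recurse on $(A,C_1\cup C_?)$, $(B,C_0\cup C_?)$ and $(P,C_?)$.
7. *Side calls:* for each $i\le q$, let $R_i$ be the set of users whose string first differs from that of $P$ at position $i$. Recurse on $(R_i,C_{1-c_i})$, where $c_i$ is the answer of $P$ to $j_i$.

Note that $R_i\subseteq A$ if $c_i=1$, and $R_i\subseteq B$ if $c_i=0$. Hence the blocks in Steps 5–7 partition $R\times C$.

**Theorem 3** *If $s(X)\le s$ and $0<\varepsilon\le1$, then Algorithm `Pivot` $\varepsilon$-reconstructs $X$ with probability at least $1-1/N$. It runs in polynomial time and has query complexity $Z\ell^{O(s)}/\varepsilon^2$.*

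An abandoned call is considered *good*. Any other call is good if the following hold.

- (G1) Any two users in one cell differ on at most $|C|/(2sh)$ queries of $C$.
- (G2) If at least $\gamma|P|$ users of $P$ give some answer to a query of $C$, then that answer is seen in Step 4.
- (G3) Step 4 asks each user at most $2p|C|+30\ell$ queries.

A given pair of users violates (G1) with probability at most $e^{-q/(2sh)}\le N^{-10}$. A given query and answer violate (G2) with probability at most $e^{-10\ell}\le N^{-10}$. Together with (1), this shows that a call is good with probability at least $1-N^{-8}$, conditioned on the past.

**Lemma 3** *A good call that is not abandoned has the following properties.*

1. *$|P|\ge|R|/(2(q+1)^s)$.*
2. *$|C_?|\le|C|/h$.*
3. *At most $2s\gamma|P|$ users get a wrong value in Step 5.*
4. *Each of its side calls has a smaller value of $\phi$.*

*Proof* (1) The cells eligible in Step 3 hold at least half of $R$. No $s+1$ queries receive all possible answer patterns, since $X$ does not contain $I_{s+1}$. By Sauer's lemma [12], there are therefore at most $\sum_{i\le s}\binom qi\le(q+1)^s$ cells.

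(2) Fix $v\in P$, and consider the queries of $C$ that $v$ answers with 0. By (G1), each user of $P$ has at most $|C|/(2sh)$ ones among them. By Lemma 1, at most $|C|/(2h)$ of these queries are answered with 1 by anyone in $P$. The same argument applies to the queries that $v$ answers with 1. On all remaining queries $P$ is unanimous.

(3) By (G2), each column of $P\times C_0$ has fewer than $\gamma|P|$ ones. By Lemma 1, at most $s\gamma|P|$ rows of this block contain a 1. Similarly, at most $s\gamma|P|$ rows of $P\times C_1$ contain a 0.

(4) Since $2s\gamma<1$, part 3 gives a user $v\in P$ whose row equals $c$ on $C_c$ for both values of $c$. Apply Lemma 2 to the entry $(v,j_i)$, with $R'=R_i$ and $C'=C_{1-c_i}$. □

*Proof of Theorem 3* Each child of a good call has at most $3/4$ of the area $|R||C|$ of its parent, by Step 3 and Lemma 3(2). Also, $(3/4)^hnm<1$. So while all calls are good, every call has depth less than $h$. Calls at the same depth have disjoint blocks, so there are at most $hnm$ of them in all. Thus all calls are good with probability at least $1-hnmN^{-8}\ge1-1/N$. Assume this from now on. The running time is then polynomial, and we may halt any run that makes more calls.

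*Counting calls.* Assign to each call a word over $\{\text{main},\text{side}\}$ that records its path from the first call. By Lemma 3(4), the word has at most $2s-1$ letters "side". The number of possible words is at most
$$\sum_{d<h}(d+1)^{2s-1}\le W.$$
A user of a call enters at most one of its main calls and at most one of its side calls. Hence a user belongs to at most one call with any given word, and to at most $W$ calls in total.

The query sets of the main calls of $(R,C)$ have total size at most $|C|+2|C_?|\le(1+2/h)|C|$. Those of its side calls have total size at most $q|C|$. Summing word by word gives
$$\sum_{\text{calls}}|C|\le Wm(1+2/h)^hq^{2s}\le8Wq^{2s}m.$$

*Correctness.* An abandoned call has $|R|<|C|/\Lambda$. So abandoned calls involve at most $8Wq^{2s}m/\Lambda\le\varepsilon n/2$ users. By Lemma 3(3), at most $2s\gamma\cdot Wn=\varepsilon n/2$ users ever get a wrong value in Step 5. Everyone else is reconstructed exactly.

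*Cost.* In one call a user answers at most $q+2p|C|+30\ell$ queries. By Step 1 and Lemma 3(1),
$$p|C|\le20\ell\Lambda(q+1)^s/\gamma.$$
Multiplying by $W$ gives $Z(s\ell)^{O(s)}/\varepsilon^2$, which is $Z\ell^{O(s)}/\varepsilon^2$ because $s\le\ell$. □

Taking $m=n$ proves part 1 of Theorem 1.

### 3.2 Algorithm `Compete`

The analysis of `Pivot` breaks down on arbitrary inputs, because a pivot from outside the structured community need not decrease $\phi$ for that community. We therefore use the recursion only to show that the comparison matrices have a simple form.

**Definition 2** A *tile* of a matrix is a nonempty block $R\times C$ on which the matrix is constant. A *$t$-tiling* is a partition of the entries into tiles such that every row and every column meets at most $t$ tiles. The *width* of $L$ is the least integer $t\ge s(L)$ for which $L$ has a $t$-tiling. Let $\mathscr L_t$ be the set of binary $n\times m$ matrices of width at most $t$.

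A matrix in $\mathscr L_t$ is determined by listing, for each row and each column, the tiles of ones that it meets. There are fewer than $N^2$ tiles, so
$$|\mathscr L_t|\le 2^{2tN\ell}.\tag{2}$$

We prove the following stronger form of Theorem 2.

**Theorem 4** *For every integer $t\ge1$ and $0<\varepsilon\le1$, Algorithm `Compete` has query complexity $Z(t\ell/\varepsilon)^{O(1)}$. For every $X$, with probability at least $1-1/N$, it achieves the guarantee of Theorem 2 simultaneously for all $L\in\mathscr L_t$.*

Theorem 2 follows from Theorem 4 and the next lemma.

**Lemma 4** *If $s(L)\le s$, then $L$ has width at most $2(s\ell)^{2s}$.*

*Proof* We tile a nonempty block $R\times C$ recursively. Sort its rows lexicographically, and let $v$ be a median row. Let $P$, $A$ and $B$ be the sets of rows equal to, smaller than and larger than $v$ on $C$. Let $C_c$ be the set of columns where $v$ equals $c$. The blocks $P\times C_0$ and $P\times C_1$ become tiles, if nonempty. The blocks $A\times C_1$ and $B\times C_0$ are the main children.

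Every row of $A$ has a 0 in $C_1$. By Lemma 1, we can split $A$ into at most $s$ groups $A'$, each of which is all zero in some column of $C_1$. The blocks $A'\times C_0$ are side children, and they have smaller $\phi$ by Lemma 2. Symmetrically, $B\times C_1$ splits into at most $s$ side children with smaller $\phi$.

A child has at most half the rows of its parent, so all depths are less than $\ell$. As before, a path has at most $2s-1$ side steps, and there are at most $\ell^{2s}$ words. A row or column of a block enters at most one main child and at most $s$ side children. It therefore meets at most $(s\ell)^{2s}$ blocks, and each block creates at most two tiles. □

We now describe the algorithm. It keeps a prediction $z_u$ for each user and improves the predictions at decreasing error scales $D$.

Uniform sampling needs about $m/D$ queries to notice $D$ errors. The main task is thus to find, for each user, a set $H_u$ of not many more than $D$ queries that contains nearly all errors worth correcting. We first replace the predictions by tiled ones. Inside each tile, we then keep only the queries on which many users contradict the tile. Lemma 1 implies that no comparison matrix can gain much on the other queries. Ordinary sampling then suffices on the sets $H_u$.

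The parameters in this subsection are
$$\eta=\frac{\varepsilon}{16},\qquad\delta=\frac{\varepsilon}{5(\ell+1)},\qquad\gamma=\frac{\eta\delta}{6t^2},\qquad q=\Big\lceil\frac{240\ell}{\gamma}\Big\rceil,\qquad\Lambda=\frac{Zt}{\delta^2},$$
$$K=\Big\lceil\frac{tq}{\eta\delta}\Big\rceil+2,\qquad k=\Big\lceil\frac{6KtZ\ell}{\delta}\Big(\frac{tq}{\eta}\Big)^2\Big\rceil .$$

**Algorithm 2** `Refine`$(D,z)$

1. *Tile.* Initially all users are unassigned. While some $M\in\mathscr L_t$ satisfies $\mathrm{dist}(z_u,M_u)\le3D$ for at least $\delta n$ unassigned users, assign these users and set $y_u=M_u$ for them. Record a $t$-tiling of $M$ restricted to these users, discarding empty tiles.

   A recorded tile $R\times C$ is *thin* if $|C|>\Lambda|R|$. A user is *live* if it is assigned and meets no thin tile.

2. *Screen.* For each recorded tile $R\times C$ that is not thin, set $J=C$ and repeat the following while $|J|>qD$.
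   - Reveal each entry of $R\times J$ independently with probability $p=\min\{1,\,q/|R|+q/|J|\}$. An answer that differs from the value of the tile is a *complaint*.
   - In this iteration, ignore all users who make more than $10pD+30\ell$ complaints.
   - Keep in $J$ only the queries with at least $\gamma p|R|/2$ remaining complaints.

   For a live user $u$, let $H_u$ be the union of the final sets $J$ of the tiles that meet $u$.

3. *Sample.* Ask each live user $u$ a sequence of $k$ independent uniform queries from $H_u$. For $M\in\mathscr L_t$, let $\hat e_u(M)$ be $|H_u|$ times the fraction of these answers that differ from $M_u$. If $H_u$ is empty, ask nothing and let $\hat e_u(M)=0$.

4. *Fit.* Start a list with the zero matrix. Say that $M$ *helps* a live user $u$ if $\hat e_u(M)<\hat e_u(M')-\eta D$ for every $M'$ on the list. While some $M\in\mathscr L_t$ helps at least $\delta n$ users, append it.

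5. *Predict.* Each live user $u$ takes a listed matrix $M$ that minimizes $\hat e_u(M)$. Let $z'_u$ equal $M_u$ on $H_u$ and $y_u$ elsewhere. For other users let $z'_u=z_u$. Return $z'$.

The searches over $\mathscr L_t$ are exhaustive, and they ask no queries. Step 1 makes at most $1/\delta$ iterations, so the recorded tiles satisfy
$$\sum|R|\le tn,\qquad\sum|C|\le tm/\delta.\tag{3}$$

Fix an integer $D\ge1$ and predictions $z$. Call an assigned user *near* if $\mathrm{dist}(x_u,y_u)\le5D$. The set of near users is determined before `Refine` tosses any coin.

**Lemma 5** *Step 2 makes at most $\ell$ iterations per tile, and $|H_u|\le tqD$ for every live user. With probability at least $1-N^{-6}$, the following also hold.*

1. *Whenever a query is removed in a tile $R\times C$, fewer than $\gamma|R|$ near users of $R$ disagree with the tile on that query.*
2. *In each iteration, each user answers at most $2q(\Lambda+1)+30\ell$ queries.*

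*Proof* In an iteration we have $|J|>qD$, and hence $p\ge q/|J|$. Counting the complaints that are not ignored, the number of queries kept is at most
$$\frac{|R|(10pD+30\ell)}{\gamma p|R|/2}=\frac{20D}{\gamma}+\frac{60\ell}{\gamma p}\le\frac{|J|}2 .$$
This bounds the number of iterations. The bound on $H_u$ holds because a user meets at most $t$ tiles.

A near user makes at most $5pD$ complaints in expectation. By (1), it is ignored with probability at most $N^{-10}$.

Consider a query of $J$ on which at least $\gamma|R|$ near users of $R$ disagree with the tile. If $p=1$, they all complain. Otherwise their expected number of complaints on it is at least $\gamma p|R|\ge\gamma q\ge240\ell$. They then make at least $\gamma p|R|/2$ complaints, except with probability $N^{-10}$. If no near user is ignored, the query is kept.

Finally, the expected number of queries to a user is $p|J|\le q(\Lambda+1)$, so (1) gives part 2. Over all tiles and iterations we have considered at most $N^4$ events. □

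Given $L\in\mathscr L_t$, call a user *eligible* if
$$\mathrm{dist}(x_u,L_u)\le D\quad\text{and}\quad\mathrm{dist}(x_u,z_u)\le2D.$$
For a live user $u$, let $g_u$ be the number of queries outside $H_u$ on which $L_u$ is right and $y_u$ is wrong.

**Lemma 6** *Suppose that part 1 of Lemma 5 holds. Then for every $L\in\mathscr L_t$, at most $\delta n$ live eligible users have $g_u>\eta D$.*

*Proof* Let $G$ be the set of live eligible users. By the triangle inequality, each $u\in G$ is near and satisfies $\mathrm{dist}(L_u,y_u)\le6D$.

Consider a recorded tile $R\times C$ with value $c$ that meets $G$. It is not thin. On $(G\cap R)\times C$, every row of $L$ has at most $6D$ entries different from $c$. Since $s(L)\le t$, Lemma 1 confines all these entries to at most $6tD$ columns.

Within this tile, only those columns can contribute to $\sum_{u\in G}g_u$, and only if they were removed in Step 2. Each removed column contributes less than $\gamma|R|$. Summing over tiles and using (3),
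$$\sum_{u\in G}g_u\le6tD\gamma\cdot tn=\eta D\cdot\delta n.$$
The lemma follows. □

**Lemma 7** *With probability at least $1-2N^{-6}$, the following holds for every $L\in\mathscr L_t$. All but $5\delta n$ eligible users satisfy*
$$\mathrm{dist}(x_u,z'_u)\le\mathrm{dist}(x_u,L_u)+4\eta D.$$

*Proof* Condition on an outcome of Step 2 that satisfies Lemma 5. Let $e_u(M)$ be the number of queries in $H_u$ on which $M_u$ is wrong. Say that $M$ *fools* a live user $u$ if $|\hat e_u(M)-e_u(M)|>\eta D$. For fixed $M$ these events are independent across users. By Hoeffding's inequality, each has probability at most
$$2\exp\!\big(-2k(\eta/tq)^2\big)\le2^{-11KtZ\ell/\delta}.$$
Take a union bound over matrices and sets of users, using (2) and $N\le2Zn$. The probability that some $M\in\mathscr L_t$ fools at least $\delta n/K$ users is at most
$$2^{2tN\ell}\cdot2^n\cdot2^{-11tZ\ell n}\le N^{-6}.$$
Assume that no matrix does.

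In Step 4, consider the sum over live users of their smallest listed estimate. It starts at no more than $ntqD$, and each appended matrix reduces it by at least $\delta n\cdot\eta D$. So the final list has at most $K-1$ members.

Now fix $L$, and discard the eligible users in the following five sets. Each set has size at most $\delta n$.

- Unassigned eligible users. They satisfy $\mathrm{dist}(z_u,L_u)\le3D$, so the bound follows from the termination of Step 1.
- Users who meet a thin tile. By (3), there are at most $tm/(\delta\Lambda)\le\delta n$ of them.
- Live eligible users with $g_u>\eta D$, by Lemma 6.
- Users whom $L$ helps when Step 4 terminates.
- Users fooled by $L$ or by a listed matrix.

Let $u$ be a remaining eligible user, and let $M$ be its choice in Step 5. Then
$$e_u(M)\le\hat e_u(M)+\eta D\le\hat e_u(L)+2\eta D\le e_u(L)+3\eta D.$$
Outside $H_u$, the vector $y_u$ makes at most $g_u\le\eta D$ more errors than $L_u$. Adding the two bounds proves the lemma. □

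The full algorithm runs through all scales, and then lets each user choose among the results.

**Algorithm 3** `Compete`

1. Start with $z=0$. For $D=2^\ell,2^{\ell-1},\dots,1$, replace $z$ by `Refine`$(D,z)$ and save each $z_u$ as a candidate for user $u$.
2. Each user scans its $\ell+1$ candidates, keeping a current winner. To compare two different vectors, it answers $\lceil5\ell/\beta^2\rceil$ independent uniform queries from the set where they differ, with $\beta=\varepsilon/(32\ell)$. The vector that agrees with more answers wins, with ties broken arbitrarily. The final winner is $\hat x_u$.

*Proof of Theorem 4* Suppose that in a comparison one vector is right on at least a $1/2+\beta$ fraction of the queries where the two differ. By Hoeffding's inequality it wins, except with probability $N^{-10}$. If neither vector has this property, their error counts are within a factor $(1+2\beta)/(1-2\beta)\le1+8\beta$ of each other. Hence, if no comparison fails, the error of $\hat x_u$ is at most
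$$(1+8\beta)^\ell\le e^{\varepsilon/4}\le1+\varepsilon/3$$
times that of the best candidate. With probability at least $1-1/N$, no comparison fails and Lemmas 5 and 7 hold at every scale. Assume this.

Fix $L\in\mathscr L_t$, and discard the exceptional users of Lemma 7 at all scales. There are at most $5\delta n(\ell+1)=\varepsilon n$ of them. Let $u$ be any other user, and put $d=\mathrm{dist}(x_u,L_u)$.

User $u$ is eligible at the first scale, since $2^\ell\ge m$. Suppose it is eligible at scale $D>1$ and $d\le D/2$. Then its new error is at most $D/2+4\eta D\le D$, so it is eligible at scale $D/2$. By induction, it is eligible at the smallest scale $D\ge\max\{d,1\}$.

If $d=0$, its candidate at that scale has error at most $4\eta<1$, and so is exact. Otherwise $D\le2d$, and the candidate has error at most $d+8\eta d=(1+\varepsilon/2)d$. In both cases
$$\mathrm{dist}(x_u,\hat x_u)\le(1+\varepsilon/3)(1+\varepsilon/2)\,d\le(1+\varepsilon)d.$$

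At each scale a user answers at most $t\ell\,(2q(\Lambda+1)+30\ell)+k$ queries. The comparisons add $O(\ell^4/\varepsilon^2)$. The total is $Z(t\ell/\varepsilon)^{O(1)}$. □

*Remark.* The width is often much smaller than the bound of Lemma 4. A matrix whose columns have nested supports has width $O(\ell)$. To see this, sort the users so that each column is monotone, cut each column into maximal constant dyadic intervals, and group the pieces by interval and value. The threshold model with $d$ traits therefore has width $O(d\ell)$, and the query complexity in Theorem 4 is polynomial in $d$.

## 4 Lower Bounds

We now prove part 2 of Theorem 1. An unbounded domain contains $I_k$ for every $k$, or $\bar I_k$ for every $k$. Complementing all answers does not change the problem, so throughout this section we assume the former.

A domain need not be closed under duplicating users, so we cannot use the instance of [11] directly. We hide a partial matching instead.

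*Proof of Theorem 1, part 2* Let $\pi$ be a uniformly random permutation of $\{1,\dots,n\}$, and let $\xi_1,\dots,\xi_n$ be independent fair bits. User $u$ answers $\xi_u$ to query $\pi(u)$, and 0 to all other queries. Every such matrix is contained in $I_{2n}$, so it belongs to $\mathscr D$.

By averaging over coin tosses, it suffices to show that a deterministic algorithm with query complexity $T\le n/20$ succeeds with probability $o(1)$. We give the algorithm extra information: whenever it asks user $u$ query $\pi(u)$, it is told that it has *hit* $u$.

Let $f=\lceil n/2\rceil$ and fix the bits $\xi_u$. A permutation on which at least $f$ users are hit is determined by the following data:

- the set of the first $f$ users to be hit;
- for each of them, the position of the first hit in the sequence of queries put to that user;
- the matching of the other $n-f$ users to the remaining queries.

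Indeed, the first two items let us replay the run until $f$ users are hit, which recovers $\pi$ on these users. So the probability of hitting at least $f$ users is at most
$$\binom nf\frac{T^f(n-f)!}{n!}=\frac{T^f}{f!}\le\Big(\frac{eT}f\Big)^f\le\Big(\frac e{10}\Big)^{f}.$$

Now condition on $\pi$ and on a complete run that hits fewer than $f$ users. The labels are then fixed. The set $U$ of users that were not hit has size at least $n/2$, and their bits are still independent and fair.

Let $S=\{u:\xi_u=0\}$ be the set of users with the zero vector. Suppose that the labels are correct after deleting at most $n/8$ users. Then $S$ differs in at most $n/8\le|U|/4$ users from a label class or from the empty set. There are at most $n+1$ such sets. By Hoeffding's inequality applied on $U$, each is that close to $S$ with probability at most $e^{-|U|/8}\le e^{-n/16}$. The success probability is therefore at most
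$$(e/10)^{f}+(n+1)e^{-n/16}=o(1).\qquad\square$$

Next we show that the factor $\ell^{O(s)}$ in Theorems 2 and 3 cannot be replaced by $2^{o(s)}\ell^{O(1)}$.

**Proposition 1** *Let $n$ be sufficiently large and let $s=\lceil3\log_2n\rceil$. Any algorithm that $\frac18$-reconstructs every $n\times n$ matrix of identity number at most $s$ with probability at least $2/3$ has query complexity at least $n=2^{\Omega(s)}$.*

*Proof* A uniformly random matrix contains $I_s$ or $\bar I_s$ with probability at most $2n^{2s}2^{-s^2}=o(1)$. If the query complexity is less than $n$, then every row has an unrevealed entry. Given the run, these entries are independent fair bits. So the probability that $7n/8$ rows are output correctly is $o(1)$. □

We finish with the three regimes of approximate learning.

*Proof of Corollary 1* Case 1 is Theorem 1.

For the upper bound in case 2, suppose that $\mathscr D$ omits a matrix with $r$ columns. Since rows may be duplicated, no $r$ queries of a matrix in $\mathscr D$ receive all answer patterns. Let $0<\theta\le1$. By random sampling, there is a set of at most $\lceil2\ln n/\theta\rceil$ queries that separates every two users at distance greater than $\theta n$. By Sauer's lemma, it splits the users into $O(\log n/\theta)^r$ cells.

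Form $L$ by replacing every row with a representative of its cell. This changes each row in at most $\theta n$ places. A matrix with $t\ge2$ or fewer distinct rows has width at most $t$. So Theorem 4, with $\varepsilon=1/8$, achieves error at most $2\theta n$ with $(\log n/\theta)^{O(r)}$ queries per user. Solving for $\theta$ gives the stated bound, which is trivial when the resulting $\theta$ exceeds 1.

For the two lower bounds, note that an algorithm as in the definition of $E_{\mathscr D}$ exceeds its error bound on an expected fraction of at most $1/3+1/8<1/2$ of the users. It therefore suffices to give a random input on which each user has the stated error with probability at least $1/2$.

In case 2 we use the instance of [11, Lemma 6]. Assume $d=\lfloor n/(4T)\rfloor\ge1$, and take $4T$ disjoint blocks of $d$ queries. Each user independently picks a uniform block and answers 1 exactly on it. All these matrices lie in $\mathscr D$.

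Fix the coins and the choices of all users but one. As long as that user answers 0, it is asked a fixed sequence of queries, which touches at most $T$ blocks. So at least $3T$ of its choices lead to the same output vector. The corresponding preference vectors are at pairwise distance $2d$, so at most one is at distance less than $d$ from the output. The user thus has at least $d$ errors with probability at least $(3T-1)/(4T)\ge1/2$.

In case 3, take a uniformly random matrix. Each user has at least $n/2$ unrevealed entries, and with probability at least $1/2$ the output is wrong on at least half of them. □
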